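# Tightness of the Bounds for Asymptotic Consensus Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast deterministic algorithms can solve asymptotic consensus on real values in a given network model, that is, a finite set of communication graphs from which an adversary picks one per round. If the graphs are non-split and exact consensus is unsolvable, the optimal contraction rate is known to lie in $[1/(D+1),1/2]$. The upper bound comes from the midpoint algorithm. The lower bound is due to Függer, Nowak, and Schwarz, and $D$ is the $\alpha$-diameter of the model. For $D=1$ the bounds coincide.

We prove that for every fixed $D\ge2$, with the number of agents part of the input, it is undecidable whether the upper bound is tight, and undecidable whether the lower bound is tight. The rates that occur are dense in the interval, and for $D\ge 11$ at least one is transcendental. For approximate consensus, no computable function of the number of agents bounds the precision at which a suboptimal midpoint algorithm is first beaten.

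The proofs describe indistinguishability chains by parallel rewriting of words. In particular, a chain that only doubles in length each round can be forced to tile the hyperbolic plane.

## 1 Introduction

In *asymptotic consensus*, agents hold real values, which they must drive to a common limit within the range of the inputs. In *approximate consensus* they must instead stop, with decisions at most $\varepsilon$ apart. We consider both problems in a *network model* $\mathcal N$, a set of directed graphs any of which may describe the communication in any round. Speed is measured by the *contraction rate* [9], the factor by which the set of still reachable limits shrinks per round. We write $\rho(\mathcal N)$ for the infimum of this rate over all algorithms for $\mathcal N$.

**Solvability and Bounds.** The qualitative questions about a network model have finite answers. Asymptotic consensus is solvable if and only if all graphs are rooted [4]. Moreover, $\rho(\mathcal N)=0$ if and only if exact consensus is solvable [9], and this is decidable [6, 18].

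A model is *non-split* if, in each of its graphs, every two agents share an in-neighbor. In such models the midpoint algorithm, which moves each agent to the middle of the range of its received values, has rate at most $1/2$ [5]. Függer, Nowak, and Schwarz [9] introduced the $\alpha$-diameter $D$ of a model and complemented this with a lower bound. For non-split models in which exact consensus is unsolvable,
$$\frac1{D+1}\le\rho(\mathcal N)\le\frac12. \tag{1}$$
They also gave a simple sufficient condition for $\rho(\mathcal N)=1/2$ with $n\ge3$ agents: the model contains the $n$ graphs that arise from a single graph by making one agent deaf.

This suggests completing the classification. *For which models is the midpoint algorithm optimal, and for which is the $\alpha$-diameter bound tight?* One might hope for a longer list of obstructions, or for a finer parameter than $D$.

**Contribution.** We show that no effective classification exists. Fix any $D\ge2$ and consider non-split models of $\alpha$-diameter exactly $D$, with arbitrarily many agents.

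- It is undecidable whether $\rho(\mathcal N)=1/2$, and whether the midpoint algorithm is optimal (Theorem 1).
- It is undecidable whether $\rho(\mathcal N)=1/(D+1)$ (Theorem 2).
- The values of $\rho$ are dense in $[1/(D+1),1/2]$ (Theorem 3).
- If $D\ge11$, the values include two explicit numbers of which at least one is transcendental (Theorem 4).
- For every computable $f$, some model with $n$ agents has $1/2-1/f(n)<\rho(\mathcal N)<1/2$. In it, the midpoint algorithm has optimal decision time up to $f(n)$ bits of precision, but is eventually beaten (Theorem 5).

In the first two results the positive instances are not even recursively enumerable. Hence every sound and effective proof system misses some model in which the midpoint algorithm is optimal. Table 1 gives an overview.

| | $D=1$ | every fixed $D\ge2$ |
|---|---|---|
| Is $\rho=0$? | decidable | decidable |
| Is $\rho=1/2$? | decidable | undecidable\* |
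| Is $\rho=1/(D+1)$? | decidable | undecidable\* |
| nonzero values of $\rho$ | $1/2$ | dense in $[1/(D+1),1/2]$\* |

*Table 1: Non-split network models of $\alpha$-diameter $D$. Starred entries are new.*

Our tool is the *tower*, a sequence of indistinguishability chains in which each chain refines the previous one by a round. Short towers give lower bounds, and their absence gives algorithms. We build models whose towers follow prescribed rewriting rules. The main difficulty is that a chain may also run a rule backwards or take a detour through arbitrary agents. Each construction has to make such deviations unprofitable.

**Related work.** The closest work is [9], from which we take the model, the valency method, and the $\alpha$-diameter. To our knowledge, (1) and its application to submodels are the best published bounds for general non-split models. Later work on contraction rates has concentrated on higher dimensions [8, 1]. Paz et al. [18] gave a decision procedure and time bounds for exact consensus. Their lower-bound constructions also use incoming edges to label graphs, as our Lemma 1 does. The connection between approximate agreement and the length of indistinguishability chains is classical; see Fekete [7] and Hoest and Shavit [13].

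Solvability of tasks in shared memory is undecidable [10, 12], even for approximate agreement on graphs [20]. In those results the task is the input. Here the task is fixed and solvable, and the question concerns its optimal speed.

Tsitsiklis and Blondel [21, 3] proved undecidability results for the growth of matrix products. Section 6 borrows from [3] the idea of adding a reset matrix to a probabilistic automaton. Section 5 relies on the undecidability of tiling the hyperbolic plane, due to Kari [15] and Margenstern [17]. The multiplication with carries in Section 7 is that of Kari's aperiodic tiles [14].

## 2 Dynamic System Model

We use the round-based model of [9] in dimension one. Agents have distinct identifiers. A *communication graph* is a directed graph on the agents with all self-loops, and a *network model* $\mathcal N$ is a nonempty set of such graphs. In each round, the adversary picks a graph from $\mathcal N$, and every agent computes its new state from the states of its in-neighbors. Algorithms are deterministic, may depend on $\mathcal N$, and have unrestricted memory. As input to a decision problem, $\mathcal N$ is given as a list of graphs.

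### 2.1 Asymptotic and Approximate Consensus

Each agent has a real output variable, initialized to its input. An algorithm solves *asymptotic consensus* if, in every execution, all outputs converge to one limit, which lies between the smallest and the largest input.

The *valency* of a configuration $C$ is the set of limits of the executions that contain $C$. We denote its diameter by $\delta(C)$. The *contraction rate* of the algorithm is
$$\sup_E\ \limsup_{t\to\infty}\ \delta(C_t)^{1/t},$$
where $C_t$ is the configuration after round $t$ of execution $E$. The *optimal contraction rate* $\rho(\mathcal N)$ is the infimum over all algorithms.

In *approximate consensus*, agents know $\varepsilon>0$ and a bound $\Delta$ on the distance between inputs. They must decide on values that lie in the range of the inputs and differ by at most $\varepsilon$.

A *root* of a graph is an agent with a path to all agents. Graphs $G,H\in\mathcal N$ are *$\alpha$-related* if there is a $K\in\mathcal N$ each of whose roots has the same in-neighbors in $G$ as in $H$. The *$\alpha$-diameter* is the least $D\ge1$ such that any two graphs of $\mathcal N$ are joined by at most $D$ steps of this relation.

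### 2.2 Signal Models

It is convenient to let the adversary give side information to the agents. A *signal model* $\mathcal M$ on a finite set $\Sigma$ of at least two agents is a finite nonempty set of *moves*. A move $G$ assigns a signal $\sigma_s(G)$ to each agent $s$ and declares at most one agent *deaf*.

In a round with move $G$, every agent learns its own signal. The deaf agent hears only itself, and all other agents hear everybody.

We write $G\sim_sH$ if $\sigma_s(G)=\sigma_s(H)$ and $s$ is deaf in both moves or in neither. Moves $G,H$ are $\alpha$-related if $G\sim_sH$ for an agent $s$ that is deaf in some move. The other definitions carry over unchanged.

**Lemma 1.** *From a signal model one can compute a non-split network model with the same $\alpha$-diameter and the same optimal contraction rate. Algorithms translate between the two round for round.*

*Proof.* Let the signals be $1,\dots,k$. Replace each agent $s$ by the block $\{s\}\times\{0,\dots,k\}$. In the graph $\hat G$ of move $G$, agent $(s,j)$ hears all agents in the blocks that $s$ hears, except $(s,\sigma_s(G))$. Self-loops are kept.

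The in-neighbors of $(s,j)$ reveal whether $s$ is deaf. They also reveal $\sigma_s(G)$: it is the index missing from block $s$, or $j$ if none is missing. Thus $(s,j)$ has the same in-neighbors in $\hat G$ and $\hat H$ if and only if $G\sim_sH$.

If $s$ is deaf in $K$, then everybody hears $(s,0)$ in $\hat K$, and all roots lie in block $s$. If nobody is deaf in $K$, then everybody hears every $(s,0)$, so $\hat K$ relates only equal graphs. Hence all graphs are non-split and the $\alpha$-diameter is preserved.

Given an algorithm for the signal model, let every agent of block $s$ run the program of $s$ on the states sent by the agents $(s',0)$. Conversely, given an algorithm for the network model, let $s$ simulate its whole block, with copies of its own input, and output what $(s,0)$ outputs. Both simulations preserve correctness and valencies. ∎

## 3 Towers and Contraction Rate

Fix a signal model. A *word* is a sequence of at least two agents. An *edge* of a word is a pair of consecutive positions, and it is a *change* if its two letters differ. We write $\ell(w)$ for the number of edges of $w$ and $|w|$ for the number of changes.

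A *chain* with word $s_0\cdots s_k$ is a sequence $(s_0,G_1,s_1,\dots,G_k,s_k)$ such that $G_i\sim_{s_i}G_{i+1}$ for $0<i<k$. Thus every edge carries a move. Position $i$ is *deaf* if $s_i$ is deaf in the moves next to it.

A *refinement* of $w=a_0\cdots a_m$ into $w'=s_0\cdots s_k$ is a chain with word $w'$, together with marked deaf positions $0=i_0<\dots<i_m=k$ such that $s_{i_j}=a_j$. The edges between positions $i_{j-1}$ and $i_j$ are the *children* of the $j$-th edge of $w$.

A *tower* of height $T\le\infty$ consists of words $w_0,w_1,\dots$, up to $w_T$ if $T$ is finite, and a refinement of each word into the next. We require $w_0=ab$ with $a\ne b$. The mirror image of a tower is a tower, and so is any change of a word $w_t$ together with its descendants.

The *growth* of an infinite tower is $\limsup_t\ell(w_t)^{1/t}$. We set
$$L_t=\min\{\,|w_t| : w_0,\dots,w_t\text{ is a tower}\,\},\qquad \lambda(\mathcal M)=\sup_{t\ge1}L_t^{1/t},$$
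where $\min\emptyset=\infty$.

In this language, the lower bounds $1/3$ and $1/2$ of [9] come from the refinements $ab\to abab$ and $ab\to acb$. The next lemma extends those arguments to arbitrary towers.

**Lemma 2.**

1. *If a tower has $\ell(w_t)<\Delta/\varepsilon$, then no approximate consensus algorithm always decides within $t$ rounds.*
2. *If an infinite tower has growth $\mu$, then $\rho(\mathcal M)\ge1/\mu$.*

*Proof.* Let $w_0=ab$. Give $b$ the input $\Delta>0$ and all other agents the input $0$. For an edge $e$ of $w_t$, let $C(e)$ be the configuration reached by playing the $t$ moves on the line of descent that ends with $e$.

If two edges share a position with letter $s$, then $s$ has the same state in their two configurations. For edges with the same parent, this is the chain condition. Otherwise the parents share a position with letter $s$, and $s$ is deaf with the same signal in both new moves, so the claim follows by induction.

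Along the first edges of the words, $a$ is always deaf, and cannot exclude that all inputs are $0$. Along the last edges, $b$ cannot exclude that all inputs are $\Delta$.

For (1), an algorithm that decides within $t$ rounds assigns a decision to each position of $w_t$. These decisions go from $0$ to $\Delta$ in steps of at most $\varepsilon$, which is impossible.

For (2), fix an asymptotic consensus algorithm. Let $y^-(e)$ be the limit obtained from $C(e)$ by always continuing with the first child, and $y^+(e)$ the limit obtained with the last child. If $e'$ follows $e$ in a word, then $y^+(e)=y^-(e')$, because their common agent never distinguishes the two executions.

Put $d(e)=|y^+(e)-y^-(e)|$. Then $d(e)\le\delta(C(e))$, and $d(e)$ is at most the sum of $d$ over the children of $e$. The top edge has $d=\Delta$.

Suppose that the contraction rate is less than some $\gamma<1/\mu$, and fix $T$. Every infinite line of descent contains a first edge, at some level $t\ge T$, with $d(e)\le\gamma^t$. By König's lemma, these edges are the leaves of a finite subtree. Therefore
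$$\Delta\le\sum_{t\ge T}\ell(w_t)\gamma^t .$$
The right-hand side tends to $0$ as $T\to\infty$, a contradiction. ∎

We next turn the absence of short towers into an algorithm.

**Lemma 3.** *For every real $L$ with $1<L\le L_t$, some $t$-round algorithm produces outputs within the range of the inputs and shrinks this range by a factor of at least $L$. Consequently, $\rho(\mathcal M)\le1/\lambda(\mathcal M)$.*

*Proof.* Let agents keep their full history, called their *view*, and first consider inputs in $\{0,1\}$. A *walk* of length $k$ is a sequence $v_0,E_1,v_1,\dots,E_k,v_k$ in which $v_{i-1}$ and $v_i$ are final views of the $t$-round execution $E_i$. Let $V_0$ and $V_1$ be the sets of views that contain only the input $0$ and only the input $1$, respectively. We claim that every walk from $V_0$ to $V_1$ has length at least $L_t$.

Take a shortest such walk. Then $v_1\notin V_0$, so some input of $E_1$ is $1$. Hence the owner of $v_0$ was deaf in every round. The same holds for $v_k$. The owners of the views and the last moves of the executions form a chain. Call its word $w_t$, and mark all its deaf positions.

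At an unmarked position $i$, the view $v_i$ contains all views of round $t-1$. Thus $E_i$ and $E_{i+1}$ have the same inputs and the same first $t-1$ moves. The marked views and these common prefixes, truncated to $t-1$ rounds, therefore form a walk of $(t-1)$-round executions. Our chain refines its word $w_{t-1}$.

Repeating this yields $w_{t-2},\dots,w_0$. The last walk consists of initial views, starting with input $0$ and ending with input $1$. Consecutive views of the same agent are equal, so $w_0$ has a change. The tower below this change gives $k\ge|w_t|\ge L_t$, as claimed.

Define $\psi(v)=\min\{1,\operatorname{dist}(V_0,v)/L\}$, where distance is measured by walks. Then $\psi$ is $0$ on $V_0$ and $1$ on $V_1$, and it varies by at most $1/L$ within an execution.

For real inputs we use the usual integration over thresholds. Let $v^\xi$ arise from $v$ by replacing inputs greater than $\xi$ by $1$ and all others by $0$. An agent with view $v$, in which the least and greatest inputs are $m$ and $M$, outputs
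$$m+\int_m^M\psi(v^\xi)\,d\xi\ \in[m,M].$$
The integrand would be $1$ below $m$ and $0$ above $M$. So the output is unchanged if $m$ and $M$ are replaced by the least and greatest of all inputs. Two outputs thus differ by at most a fraction $1/L$ of the input range.

Restarting on the outputs every $t$ rounds gives a contraction rate of at most $L^{-1/t}$. This proves the last assertion if $\lambda(\mathcal M)>1$. Otherwise the midpoint algorithm suffices. ∎

## 4 From Rewriting Rules to Network Models

In this section we construct models with prescribed towers and then adjust their $\alpha$-diameter.

### 4.1 Prescribing Towers

A *rule* is a word $s_0\cdots s_k$ with a *color* attached to each of its two ends. We require that $k\ge2$, that adjacent letters differ, and that $s_0\neq s_k$.

A finite set of rules defines a signal model. Each rule contributes its own moves $G_1,\dots,G_k$, as follows.

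- Agent $s_0$ is deaf in $G_1$, and $s_k$ is deaf in $G_k$. Each receives the color of its end as its signal. Nobody else is deaf.
- For $0<i<k$, agent $s_i$ receives the same signal in $G_i$ and $G_{i+1}$. This signal occurs nowhere else.
- Every remaining signal occurs in just one move.

A *row* is a nonempty sequence of rules, each read forwards or backwards, in which consecutive rules agree on the letter and the color of their common end. Its *upper word* lists the ends. Its *lower word* consists of the rules' words, glued at the common ends. The moves of a row refine its upper word into its lower word.

Arbitrary refinements are rows up to the insertion of letters. Write $v\preceq w$ if $v$, after merging equal adjacent letters, is a subsequence of $w$. A quantity is monotone for $\preceq$ if merging leaves it unchanged and inserting a letter never decreases it. An example is $|w|$.

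**Lemma 4.** *In a model defined by rules, suppose that a word $w$ with a change is refined into $w'$. Then some row has upper word $u$ and lower word $u'$ with $w\preceq u$ and $u'\preceq w'$. In particular, $|w'|\ge2|w|$.*

*Proof.* Cut the chain at all deaf positions, marked or not. Within a piece, consecutive moves are either equal, or are moves $G_i$ and $G_{i+1}$ of one rule with the letter $s_i$ between them. So a piece stays within one rule, and each of its two extreme moves is $G_1$ or $G_k$.

If these two moves are equal, the piece has the same letter and color at both ends, and we discard it. Otherwise it passes through all of $G_1,\dots,G_k$. Its word then contains the rule's word, forwards or backwards, as a subsequence. The rules of the remaining pieces form the required row. Finally, $|w'|\ge|u'|\ge2|u|\ge2|w|$. ∎

### 4.2 Prescribing the $\alpha$-Diameter

**Lemma 5.** *From a signal model $\mathcal M$ and $D\ge2$ one can compute a signal model $\mathcal M^D$ of $\alpha$-diameter $D$ such that:*

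1. *every tower of $\mathcal M$ is a tower of $\mathcal M^D$;*
2. *$\mathcal M^D$ has an infinite tower of growth $D+1$;*
3. *$\lambda(\mathcal M^D)\ge\min\{\lambda(\mathcal M),D+1\}$.*

*Proof.* Add agents $z_1,\dots,z_D$ and moves $Z_1,\dots,Z_D$, where $z_j$ is deaf in $Z_j$. Call the old moves and the $Z_j$ *terminals*, and let $X$ be the set of terminals. The *location* of a terminal $G$ is $(G,\dots,G)\in X^D$. For every $x\in X^D$, add a *grid move* with location $x$ in which nobody is deaf.

The signal of $z_j$ in any move is its location with coordinate $j$ deleted. Old agents keep their signals in old moves, and receive a fresh signal in each new move. Statement (1) is immediate.

*Diameter.* Consider a sequence of steps $G\sim_sH$ from $Z_i$ to another terminal. Until it first reaches another terminal, every step between distinct moves uses some agent $z_j$ and alters at most coordinate $j$. Distinct terminals differ in all coordinates. Hence:

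> $(*)$ For every $j$, the sequence has a step through $z_j$ between two distinct moves.

In particular, the $\alpha$-diameter is at least $D$.

Conversely, let $G\ne H$. If their locations differ in at least two coordinates, correct these one at a time through grid moves. We must avoid starting with coordinate $i$ if $G=Z_i$, and ending with coordinate $j$ if $H=Z_j$. One such restriction is easily met. If both apply, start with $j$ and end with $i$.

If the locations differ in at most one coordinate, then one of the moves, say $H$, is a grid move. Two steps suffice, through the grid move at the location of $G$. Thus the $\alpha$-diameter is $D$.

*Statement (2).* The route just described from $Z_i$ to $Z_j$ refines $z_iz_j$ into a word with $D+1$ edges, all of them changes between new agents. These refinements fit side by side, because $z_j$ is deaf in only one move. They can therefore be iterated.

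*Statement (3).* Call a change *new* if one of its letters is a new agent. We claim that a new change has at least $D+1$ new changes among its children.

Up to reversal, the children form a chain from some $Z_i$ to another terminal. For each $j$, take the position given by $(*)$, and the maximal run of letters $z_j$ that contains it. All moves next to this run are $\sim_{z_j}$-equivalent. If the run contained an end of the chain, they would all equal $Z_j$, contrary to $(*)$. So there are $D$ distinct interior runs of new letters. At least $D+1$ changes border them, which proves the claim.

Let $L_t$ refer to $\mathcal M$ and $L'_t$ to $\mathcal M^D$. Fix $h\ge1$ and a tower of $\mathcal M^D$ of height $t\ge h$. If $w_h$ contains a new agent, it contains a new change. If not, the chains up to level $h$ start with old moves and use only old agents, so they form a tower of $\mathcal M$. Hence
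$$L'_t\ge\min\{(D+1)^{t-h},\ L_hL'_{t-h}\}.$$
With $\nu=\min\{L_h^{1/h},D+1\}$, induction gives $L'_{jh}\ge\nu^{(j-1)h}$. Thus $\lambda(\mathcal M^D)\ge\nu$ for every $h$. ∎

Let $\mathcal N_D(\mathcal M)$ be the network model that Lemma 1 produces from $\mathcal M^D$.

**Corollary 6.** *The model $\mathcal N=\mathcal N_D(\mathcal M)$ is non-split and has $\alpha$-diameter $D$. In it, exact consensus is unsolvable and the midpoint algorithm has contraction rate exactly $1/2$. Moreover,*
$$\frac1{D+1}\le\rho(\mathcal N)\le\max\Big\{\frac1{\lambda(\mathcal M)},\frac1{D+1}\Big\},$$
*and $\rho(\mathcal N)\ge1/\mu$ whenever $\mathcal M$ has an infinite tower of growth at most $\mu$.*

*Proof.* The first sentence and the inequalities follow from Lemmas 1, 2, 3, and 5. An exact consensus algorithm would give rate $0$, so none exists.

Run the midpoint algorithm with input $0$ in block $z_1$ and input $1$ elsewhere. After $t$ moves $Z_1$, block $z_1$ holds $0$ and all other agents hold $2^{-t}$. Both values are reachable limits, by repeating $Z_1$ or $Z_2$. So its rate is at least $1/2$, and by [5] it is at most $1/2$. ∎

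## 5 Tightness of the Upper Bound: Contraction in Presence of Tilings

In this section we prove our main result.

**Theorem 1.** *Fix $D\ge2$. For non-split network models of $\alpha$-diameter $D$, it is undecidable whether $\rho(\mathcal N)=1/2$, and whether the midpoint algorithm has optimal contraction rate. In both cases the positive instances are not recursively enumerable.*

### 5.1 From Tiles to Rules

A *tile* has five colors, denoted $\mathrm{top}$, $\mathrm{left}$, $\mathrm{right}$, $\mathrm{bot}_0$, and $\mathrm{bot}_1$. A finite nonempty set $\mathcal T$ of tiles *tiles the hyperbolic plane* if some map $\tau\colon\mathbb Z^2\to\mathcal T$ satisfies
$$\mathrm{right}\,\tau(t,i)=\mathrm{left}\,\tau(t,i+1),\qquad \mathrm{bot}_e\,\tau(t,i)=\mathrm{top}\,\tau(t+1,2i+e)$$
for all $t,i$ and $e\in\{0,1\}$. Kari [15] proved that this property is undecidable; see also [2, Theorem 1].

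A *patch* of depth $T$ is such a map on the cells with $0\le t\le T$ and $0\le i<2^t$. Every finite part of the plane embeds in the domain of a deep enough patch. By compactness, $\mathcal T$ tiles if and only if it has patches of all finite depths.

We define a signal model $\mathcal M_{\mathcal T}$ on the agents $\Sigma=\mathbb Z_3\times\{\pm1\}\times\mathcal T$. The three components of an agent are its *class*, its *sign*, and its *tile*.

For $\varphi\in\{\pm1\}$, $e\in\{0,1\}$, and agents $a,m,b$, consider the word $amb$ with the colors
$$(\varphi,\ e,\ \mathrm{left}\,\tau)\ \text{ at }a,\qquad(\varphi,\ 1-e,\ \mathrm{right}\,\tau)\ \text{ at }b,$$
where $\tau$ is the tile of $m$. The end whose color has second component $1$ is *flagged*. We include this rule if:

- **(R1)** for some $\kappa$, the classes of $a,m,b$ are $\kappa,\ \kappa-\varphi,\ \kappa+\varphi$;
- **(R2)** the flagged end has sign $\varphi$, and $m$ has sign $-\varphi$;
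- **(R3)** the color $\mathrm{bot}_e$ of the flagged end's tile equals $\mathrm{top}\,\tau$.

Each rule inserts one tile, whose parent is meant to sit at the flagged end. The classes will prevent a row from changing direction. The signs will force the flags onto the most recently inserted letters.

### 5.2 Proof of Theorem 1

**Lemma 7.** *A patch of depth $T\le\infty$ yields a tower of $\mathcal M_{\mathcal T}$ of height $T$ with $\ell(w_t)=|w_t|=2^t$.*

*Proof.* Number positions and edges from $0$. Start with the two letters $(0,+1,\tau(0,0))$ and $(1,+1,\tau(0,0))$. Obtain $w_{t+1}$ by inserting into edge $i$ of $w_t$ the letter
$$\big((-1)^{t+1}(2i+1),\ (-1)^{t+1},\ \tau(t+1,i)\big).$$
Since $-2\equiv1\pmod 3$, position $i$ of $w_t$ has class $(-1)^ti$. The end of edge $i$ at an odd position has sign $(-1)^t$ and tile $\tau(t,\lfloor i/2\rfloor)$. So the insertion is a rule with $\varphi=(-1)^t$ and $e=i\bmod2$. The colors of consecutive rules agree because horizontally adjacent tiles match. ∎

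**Lemma 8.** *If $L_T\le2^T$ in $\mathcal M_{\mathcal T}$ for some $T\ge2$, then $\mathcal T$ has a patch of depth $T-2$.*

*Proof.* Take a tower with $|w_T|\le 2^T$, and obtain $u_t$ from $w_t$ by merging equal adjacent letters. Equality must hold throughout Lemma 4. So for each $t<T$ there is a row, called row $t$, with upper word $u_t$ and lower word $u_{t+1}$.

The three letters of a rule have three different classes. By induction, the classes along $u_t$ form an arithmetic progression with difference $d_t\in\{\pm1\}$, and $d_{t+1}=-d_t$.

Since colors agree, all rules of row $t$ have the same parameter $\varphi_t$, and the flagged positions of $u_t$ are either all the even ones or all the odd ones. By (R1), all rules of the row are read forwards if $\varphi_t=d_t$, and all are read backwards otherwise.

By (R2), the word $u_1$ contains both signs. For $t\ge2$, the even positions of $u_t$ spell $u_{t-1}$, which contains $u_1$ as a subsequence. All flagged letters have the same sign, so the odd positions are the flagged ones. These hold the letters inserted by row $t-1$, whence $\varphi_t=-\varphi_{t-1}$.

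It follows that $\varphi_td_t$ is constant for $t\ge1$. After mirroring the tower if necessary, all rows $t\ge1$ are read forwards. Mirroring preserves the parity of their positions.

For $1\le t<T$ and $0\le i<2^{t-1}$, let $\tau(t-1,i)$ be the tile of the middle letter of rule $i$ in row $t$. The horizontal conditions hold because colors agree. For $t\ge2$, rule $i$ has $e=i\bmod 2$, and its flagged end is the middle letter of rule $\lfloor i/2\rfloor$ in row $t-1$. Thus (R3) gives the vertical conditions. ∎

*Proof of Theorem 1.* Given $\mathcal T$, compute $\mathcal N=\mathcal N_D(\mathcal M_{\mathcal T})$.

If $\mathcal T$ tiles, Lemma 7 provides an infinite tower of growth $2$. Then $\rho(\mathcal N)=1/2$ by Corollary 6.

If $\mathcal T$ does not tile, Lemma 8 gives $L_T>2^T$ for some $T$. Then $\lambda(\mathcal M_{\mathcal T})>2$, and $\rho(\mathcal N)<1/2$ by Corollary 6.

In both cases the midpoint algorithm has rate $1/2$, so it is optimal if and only if $\mathcal T$ tiles. The tile sets that do not tile are recursively enumerable. By Kari's theorem, those that tile are not. ∎

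## 6 Tightness of the Lower Bound: Contraction in Presence of Matrix Products

We now treat the other end of the interval (1).

**Theorem 2.** *Fix $D\ge2$. For non-split network models of $\alpha$-diameter $D$, it is undecidable whether $\rho(\mathcal N)=1/(D+1)$. The positive instances are not recursively enumerable.*

### 6.1 From Matrices to Rules

Here information is stored in pairs of agents.

**Lemma 9.** *For every finite nonempty set $Q$ one can compute a tournament, on at least two vertices and with arcs labeled by $Q$, that has the following property. For all vertices $a\ne b$ and all $q_1,\dots,q_k\in Q$ with $k\ge2$, some directed walk from $a$ to $b$ has the labels $q_1,\dots,q_k$.*

*Proof.* On $N$ vertices, choose orientations and labels independently and uniformly. The property fails for $k=2$ with probability at most
$$N^2|Q|^2\big(1-1/(4|Q|^2)\big)^{N-2},$$
which is less than $1$ for large $N$. Exhaustive search thus finds a tournament that works for $k=2$.

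For larger $k$, take the first arc of a two-arc walk from $a$ to $b$ with first label $q_1$. Its endpoint differs from $b$, and we continue by induction. ∎

Let $\mathbf 1$ be the all-ones vector. A finite family $(A_g)$ of nonnegative integer $Q\times Q$ matrices is *balanced* if all row sums are at least $2$ and, for every product $A$ of its members, the entries of $A\mathbf 1$ are within a factor $2$ of each other.

**Lemma 10.** *From a balanced family one can compute a signal model such that:*

1. *for every $q\in Q$ and every sequence $g_1,g_2,\dots$, some infinite tower has $\ell(w_t)=(A_{g_1}\cdots A_{g_t}\mathbf 1)_q$;*
2. *$L_t$ is at least the smallest entry of any vector $A_{g_1}\cdots A_{g_t}\mathbf 1$.*

*Proof.* The agents are the vertices of the tournament of Lemma 9. For each $g$ and each arc from $a$ to $b$, with label $q$, introduce one rule with color $g$ at both ends. Its word is a walk from $a$ to $b$ with $A_g(q,q')$ arcs of label $q'$, for every $q'$.

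For (1), start from an arc with label $q$, and in step $t$ apply the rules of color $g_t$ to all edges.

For (2), given $x\in\mathbb R_{>0}^Q$, assign weight $x_q$ to each change whose letters are joined by an arc with label $q$. Let $W_x(w)$ be the total weight of $w$. If the entries of $x$ are within a factor $2$, the weights satisfy the triangle inequality, so $W_x$ is monotone for $\preceq$.

All rules of a row have the same color $g$. If $x$ is $\mathbf 1$, or a product applied to $\mathbf 1$, then Lemma 4 gives
$$W_x(w')\ge W_x(u')=W_{A_gx}(u)\ge W_{A_gx}(w).$$
Apply this from the bottom of a tower to its top, starting with $|w_t|=W_{\mathbf 1}(w_t)$. ∎

### 6.2 Proof of Theorem 2

A *simple probabilistic automaton* has a finite state set $Q_0$, an initial state $q_0$, a set of accepting states, and for each input letter $g$ a stochastic matrix $P_g$ with entries in $\{0,\frac12,1\}$. Let $p(v)$ be the probability of accepting the input string $v$. It is undecidable whether $p(v)>1/2$ for some $v$. This is Paz's theorem [19], in the form proved by Gimbert and Oualhadj [11].

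Put $K=D+1\ge3$ and $Q=Q_0\cup\{\bot\}$. Let $\eta_q$ be $-1$ for accepting states, $+1$ for the other states of $Q_0$, and $0$ for $\bot$. For input letters $g$ and $q,q'\in Q_0$, define
$$A_g(q,q')=2P_g(q,q'),\qquad A_g(q,\bot)=K-2,\qquad A_g(\bot,\bot)=K.$$
For an additional letter $\#$ and all $q\in Q$, define $A_\#(q,q_0)=K+\eta_q$. All other entries are $0$. Every row sum is at least $2$.

Let $A_v$ be the product along an input string $v$. Its row sums are $K^{\operatorname{len}v}$, and
$$A_vA_\#x=x_{q_0}\,A_v(K\mathbf 1+\eta).$$
The entries of $A_v(K\mathbf 1+\eta)$ are within a factor $(K+1)/(K-1)\le2$ of each other. Hence the family is balanced. The entry of this vector at $q_0$ is
$$c(v)=K^{\operatorname{len}v+1}+2^{\operatorname{len}v}\big(1-2p(v)\big).$$
Every product has the form $A=A_{v_1}A_\#\cdots A_{v_m}A_\#A_v$, and then
$$(A\mathbf 1)_{q_0}=c(v_1)\cdots c(v_m)\,K^{\operatorname{len}v}. \tag{2}$$

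Let $\mathcal M$ be given by Lemma 10, and let $\mathcal N=\mathcal N_D(\mathcal M)$.

Suppose that $p(v)\le1/2$ for all $v$. Then (2) and balance give $L_t\ge K^t/2$. So $\lambda(\mathcal M)\ge K$, and $\rho(\mathcal N)=1/(D+1)$ by Corollary 6.

Suppose that $p(v)>1/2$ for some $v$. The periodic sequence $v\#v\#\cdots$ gives a tower of growth $c(v)^{1/(\operatorname{len}v+1)}<K$. Thus $\rho(\mathcal N)>1/(D+1)$.

The automata of the second kind are recursively enumerable, so those of the first kind are not. ∎

## 7 Rates between the Bounds

We next compute the optimal rate exactly for two families of models. By Corollary 6, we have $\rho(\mathcal N_D(\mathcal M))=1/\mu$ whenever $\mu\le D+1$, $\lambda(\mathcal M)\ge\mu$, and $\mathcal M$ has an infinite tower of growth at most $\mu$.

**Theorem 3.** *Let $2\le K\le D$ be integers and let $\theta\in[0,1]$ be rational. Some non-split network model of $\alpha$-diameter $D$ has optimal contraction rate $K^{\theta-1}(K+1)^{-\theta}$. For fixed $D$, these rates are dense in $[1/(D+1),1/2]$.*

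*Proof.* Let $m$ be a denominator of $\theta$. Define one matrix on $Q=\mathbb Z_m$, whose nonzero entries are
$$A(i,i+1)=K+\lfloor(i+1)\theta\rfloor-\lfloor i\theta\rfloor.$$
Every entry of $A^t\mathbf 1$ equals $K^{t-j}(K+1)^j$ with $j\in\{\lfloor t\theta\rfloor,\lceil t\theta\rceil\}$. So the family $\{A\}$ is balanced. Lemma 10 gives the conditions above with $\mu=K^{1-\theta}(K+1)^\theta$. ∎

The next construction forces an irrational exponent. Its rules multiply the average label of a word by $2$ or by $1/3$. The labels are bounded, so these two operations must occur in an irrational proportion.

**Theorem 4.** *Let $D\ge11$ and $\theta=\log_63$. Each of*
$$\frac19\Big(\frac98\Big)^{\theta}\qquad\text{and}\qquad\frac1{12}\Big(\frac{12}{11}\Big)^{\theta}$$
*is the optimal contraction rate of a non-split network model of $\alpha$-diameter $D$. At least one of the two is transcendental.*

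*Proof.* Fix $k\in\{3,4\}$, and call the pairs $(K,P)=(3k-1,6k-2)$ and $(K,P)=(3k,k)$ the first and second *mode*. Put
$$\beta=\log_6\frac{3k}{3k-1},\qquad \mu=(3k-1)^\theta(3k)^{1-\theta}.$$
Then $K^{1-\beta}P^\beta=\mu$ in both modes, and $8<\mu<12$. Since $(9/8)^{14}<6$, we have $0<\beta<1/14$. The two numbers in the statement are the two values of $1/\mu$.

*The rules.* Take the tournament of Lemma 9 with labels $1,\dots,6$. Consider a mode, an arc from $a$ to $b$ with label $q$, *carries* $c,c'\in\{0,\dots,P-1\}$, and labels $q_1,\dots,q_K$ with
$$q_1+\dots+q_K=Pq+c'-c. \tag{3}$$
For each such choice, introduce a rule whose word is a directed walk from $a$ to $b$ with these labels. Its colors are $(K,c)$ at $a$ and $(K,c')$ at $b$. Let $\mathcal M$ be the resulting model.

*A tower of growth at most $\mu$.* Let $x_0=1$. In step $t$, use the first mode if $x_t<3$ and the second otherwise. Set $x_{t+1}=x_tP/K$, so that always $x_t\in[1,6)$.

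We build $w_t$ as a directed walk whose $i$-th arc, for $i\ge1$, has label $\lfloor ix_t\rfloor-\lfloor(i-1)x_t\rfloor$. To refine it, give position $i$ the carry $\lfloor iPx_t\rfloor-P\lfloor ix_t\rfloor$. The required labels of the $K$ children of arc $i$ sum to $\lfloor iPx_t\rfloor-\lfloor(i-1)Px_t\rfloor$. So (3) holds and the required rules exist.

Each step multiplies $\ell(w_t)x_t^\beta$ by $\mu$. Hence $\ell(w_t)\le\mu^t$.

*No tower is much shorter.* Take a word with a change, and merge its equal adjacent letters. Let $N$ be the number of its edges and $S$ the sum of their labels. Let $F$ be the number of its maximal *stretches*, where the edges of a stretch all follow their arcs or all oppose them. Define
$$\Phi=N^{1-\beta}S^\beta-3\beta F .$$

We first show that $\Phi$ is monotone for $\preceq$. An insertion that alters the merged word replaces one edge by two, or adds one or two edges. So it raises $N$ by at least $1$, lowers $S$ by at most $4$, and raises $F$ by at most $3$. On the convex set $S\ge N>0$, the derivative of $N^{1-\beta}S^\beta$ in $N$ is at least $1-\beta$, and its derivative in $S$ lies in $[0,\beta]$. Thus $\Phi$ rises by at least $1-\beta-4\beta-9\beta>0$.

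Now consider a row. All its rules have the same mode. If its upper word $u$ has parameters $(N,S,F)$, its lower word $u'$ has parameters $(KN,S',F)$ for some $S'$. The carries in (3) telescope along each stretch, so $S'/P\ge S-F$. Also $S'/P\ge KN/P\ge N/2$. For $y\ge N/2$, the function $y\mapsto N^{1-\beta}y^\beta$ is increasing with derivative at most $2\beta$. Therefore
$$\Phi(u')=\mu N^{1-\beta}(S'/P)^\beta-3\beta F\ \ge\ \mu\big(N^{1-\beta}S^\beta-2\beta F\big)-3\beta F\ \ge\ \mu\,\Phi(u),$$
where the last step uses $\mu\ge3$.

By Lemma 4, every tower satisfies
$$6^\beta|w_t|\ge\Phi(w_t)\ge\mu^t\Phi(w_0)\ge(1-3\beta)\mu^t.$$
Hence $\lambda(\mathcal M)\ge\mu$, and $\rho(\mathcal N_D(\mathcal M))=1/\mu$.

*Transcendence.* The six exponentials theorem [16] states that if $x_1,x_2$ are linearly independent over $\mathbb Q$, and so are $y_1,y_2,y_3$, then some $e^{x_iy_j}$ is transcendental. We apply it to $1,\theta$ and to $\ln6,\ \ln(9/8),\ \ln(12/11)$. Both independence conditions follow from unique factorization. Four of the six exponentials are $6$, $9/8$, $12/11$, and $3$. So $(9/8)^\theta$ or $(12/11)^\theta$ is transcendental. ∎

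## 8 Approximate Consensus

In non-split models, the midpoint algorithm solves approximate consensus in $\lceil\log_2(\Delta/\varepsilon)\rceil$ rounds [5]. We show that this can be optimal over an uncomputably long range of precisions without being optimal for all of them.

**Theorem 5.** *Let $D\ge2$, and let $f$ be a computable function on the positive integers with positive integer values. For some $n$, there is a non-split network model $\mathcal N$ with $n$ agents and $\alpha$-diameter $D$ such that:*

1. *if $1<\Delta/\varepsilon\le2^{f(n)}$, every approximate consensus algorithm needs $\lceil\log_2(\Delta/\varepsilon)\rceil$ rounds in some execution;*
2. *some algorithm needs fewer rounds than this for all sufficiently large $\Delta/\varepsilon$;*
3. *$1/2-1/f(n)<\rho(\mathcal N)<1/2$.*

*Proof.* For a tile set $\mathcal T$, let $n$ be the number of agents of $\mathcal N=\mathcal N_D(\mathcal M_{\mathcal T})$, and let $\Sigma$ be the agent set of $\mathcal M_{\mathcal T}$. Put $r=f(n)+1$ and $T=r^{|\Sigma|}$. The number $T$ is computable from $\mathcal T$. Since tiling is undecidable, some $\mathcal T$ has a patch of depth $T$ but does not tile. Fix this tile set, and the tower of height $T$ from Lemma 7.

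Statement (1) follows from Lemmas 1 and 2 with $t=\lceil\log_2(\Delta/\varepsilon)\rceil-1<T$. Lemmas 8 and 5 give $\lambda(\mathcal M_{\mathcal T}^D)>2$. The algorithm of Lemma 3 then gives statement (2) and $\rho(\mathcal N)<1/2$.

For the remaining inequality, we turn the finite tower into an infinite one. The sets of letters of $w_1,w_r,w_{r^2},\dots,w_T$ form a nondecreasing sequence of $|\Sigma|+1$ nonempty subsets of $\Sigma$. So for some power $p$ of $r$, the words $w_p$ and $w_{rp}$ have the same set $\Sigma'$ of letters. Choose one occurrence in $w_p$ of each letter of $\Sigma'$.

For distinct $a,b\in\Sigma'$, take the part of $w_p$ between their chosen occurrences, together with its descendants down to level $rp$. Mirror it if $b$ comes first. In its first refinement, unmark all positions except the two ends. The result is a tower of height $(r-1)p$ with top word $ab$. Its last word has at most $2^{rp}$ edges, all of them changes between letters of $\Sigma'$.

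The signals that $a$ receives at its end of this tower depend only on its chosen occurrence, and likewise for $b$. These towers can therefore be placed side by side below the edges of any word over $\Sigma'$ whose adjacent letters differ. Doing so repeatedly gives an infinite tower of growth at most $2^{r/(r-1)}$. By Corollary 6,
$$\rho(\mathcal N)\ge\tfrac12\cdot2^{-1/f(n)}>\tfrac12-\tfrac1{f(n)}.\qquad∎$$

## 9 Conclusions

For non-split network models, $\alpha$-diameter one is the only finite value at which tightness of the bounds (1) can be decided. For every larger value, attaining either bound is undecidable, and the optimal rates are dense between them. This contrasts with the solvability of exact and asymptotic consensus, both of which have finite characterizations.

Our undecidability results concern exact values, and do not rule out numerical approximation of $\rho(\mathcal N)$. We do not know which of the two rates in Theorem 4 is transcendental, nor whether a transcendental rate occurs at $\alpha$-diameter two.
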